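# A Short Convergence Proof for Fractional Covering Upper Bounds on High-Order Region Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof that the message-passing algorithm of Hazan, Peng and Shashua converges to the fractional covering upper bound on the partition function. We take any limit point of the beliefs, truncate the divergence from that point at a small constant, and add it to the dual objective. This sum never increases, and convergence, optimality and strong duality follow together. The proof needs only the concavity of the logarithm and the compactness of the simplex. It allows zero potentials and any update order that visits every region infinitely often, and it also applies to the algorithm that tightens the bound.

## 1 Introduction

The partition function of a graphical model is hard to evaluate, so it is often replaced by a variational upper bound. Hazan, Peng and Shashua [6] derive such bounds from fractional coverings and compute them by passing messages on a general region graph. Their main guarantee, Theorem 3 of [6], states that the dual values converge for non-negative covering numbers. For positive covering numbers the limit is optimal, the beliefs converge to the primal optimum, and every limit point of the messages is dual optimal.

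The difficulty is that the dual is not strictly convex and the messages are not known in advance to be bounded. The usual remedy is the theory of dual ascent or Bregman projections [2, 16], and its shortest form that we know is due to Csiszár [3]. There one identifies each update as a projection, shows that consecutive iterates approach each other, and carries a limit point through a whole sweep to prove it feasible. Only then can the divergence from that point be used to prove convergence.

We reverse this order. A truncated divergence gives a monotone quantity for *any* limit point, feasible or not. Convergence then comes first, from the inspection of a single step, and feasibility follows by continuity. We use no projections, no estimate on the distance between consecutive beliefs, no sweeps and no duality theorem.

Section 2 fixes the notation. Section 3 derives two identities and proves the theorem. Section 4 applies the same proof to the tightening algorithm, and Section 5 credits the ingredients that were known before.

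## 2 Notations, Problem Setup and Background

Let $x=(x_1,\dots,x_n)$ range over a finite product set, and let $\mathcal R$ be a family of *regions* $r\subset\{1,\dots,n\}$. Given potentials $\psi_r(x_r)\ge0$, put $\phi_r=\ln\psi_r$ and $Z=\sum_x\prod_r\psi_r(x_r)$, and assume $Z>0$. In the region graph $G$, a region $r$ has parents $P(r)$, which contain it, and children $C(r)$, which it contains.

*Beliefs* $b=(b_r)$ consist of one probability distribution for each region. They form a compact set $\Delta$. For $r\subset s$ we write $b_s(x_r)$ for the marginal of $b_s$ on $x_r$. We say that $b$ is *consistent at $r$* if $b_p(x_r)=b_r(x_r)$ for all $p\in P(r)$ and all $x_r$. The beliefs that are consistent at every region form the polytope $L(G)$. Given numbers $c_r\ge0$, and writing $H$ for entropy, the primal program is

$$\max_{b\in L(G)}F(b),\qquad F(b)=\sum_{r,x_r}b_r(x_r)\phi_r(x_r)+\sum_r c_rH(b_r).$$

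Its value bounds $\ln Z$ from above when $c$ is a fractional covering, that is, when $\sum_{r\ni i}c_r=1$ for every $i$ [5, 6, 14]. The convergence proof does not use this condition.

If some potentials vanish, the message updates may involve $\infty-\infty$, and we interpret them as follows. Delete every $x_r$ with $\psi_r(x_r)=0$. Then repeatedly delete any assignment that has no surviving extension to some parent, or whose restriction to some child has been deleted. Every $b\in L(G)$ with $F(b)>-\infty$ vanishes on the deleted assignments, so the primal program is unchanged. The restrictions of any $x$ of positive weight survive. From now on all sums and maxima range over surviving assignments, on which $\phi_r$ is finite. For positive potentials nothing is deleted.

For a real function $f$ on a finite set, define the soft-max

$$S_c(f)=c\ln\sum_y e^{f(y)/c}\quad(c>0),\qquad S_0(f)=\max_y f(y).$$

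It is continuous in $c\ge0$, is at least $\max f$, and satisfies $S_{wc}(wf)=wS_c(f)$ for $w\ge0$. For a function $f$ of $x_s$, we write $S_c(f\mid x_r)$ for its soft-max over the assignments that extend $x_r$. Taking a further soft-max over $x_r$ recovers $S_c(f)$.

The dual program minimizes, over real *messages* $\lambda_{r\to p}(x_r)$, the function

$$D(\lambda)=\sum_rS_{c_r}(\hat\phi_r),\qquad \hat\phi_r=\phi_r+\sum_{u\in C(r)}\lambda_{u\to r}-\sum_{p\in P(r)}\lambda_{r\to p}.$$

When all $c_r>0$, the messages define beliefs $b^\lambda_r\propto\exp(\hat\phi_r/c_r)$. The algorithm appears in Fig. 1.

> **The step at a region $r$:** Let $N(r)=\{r\}\cup P(r)$, let $\hat c_r=\sum_{s\in N(r)}c_s$, and let $w_s=c_s/\hat c_r$ for $s\in N(r)$. For every $p\in P(r)$ compute
> $$\mu_{p\to r}(x_r)=S_{c_p}\big(\hat\phi_p-\lambda_{r\to p}\mid x_r\big).$$
> Then, for every $p\in P(r)$, set
> $$\lambda_{r\to p}=w_p\Big(\phi_r+\sum_{u\in C(r)}\lambda_{u\to r}+\sum_{p'\in P(r)}\mu_{p'\to r}\Big)-\mu_{p\to r}.$$

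Figure 1: *The update of [6], where it is applied cyclically. If $\hat c_r=0$, then $w$ may be any probability vector on $N(r)$. In all cases $c_s=w_s\hat c_r$.*

## 3 Computing High-Order Upper Bounds

We call the messages $(\lambda_{r\to p})_{p\in P(r)}$ the *block* of $r$. We first compute how much one step gains.

**Theorem 1.** *For non-negative covering numbers, the step at $r$ minimizes $D$ over the block of $r$. For positive covering numbers, a step from $\lambda$ lowers $D$ by exactly $\delta_r(b^\lambda)$, where*

$$\delta_r(b)=-\hat c_r\ln\sum_{x_r}\prod_{s\in N(r)}b_s(x_r)^{w_s}.$$

*In this case $\delta_r:\Delta\to[0,\infty]$ is continuous, and $\delta_r(b)=0$ if and only if $b$ is consistent at $r$.*

**Proof:** By the weighted arithmetic-geometric mean inequality, the sum in $\delta_r$ is at most $\sum_{x_r}\sum_sw_sb_s(x_r)=1$. Equality holds exactly when the marginals coincide. This gives the last claim.

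For $s\in N(r)$ put $h_s(x_r)=S_{c_s}(\hat\phi_s\mid x_r)$, so that $h_r=\hat\phi_r$ and $h_p=\mu_{p\to r}+\lambda_{r\to p}$. The terms of $D$ that involve the block add up to $\sum_sS_{c_s}(h_s)$. The sum $h=\sum_sh_s$ is the expression in large parentheses in Fig. 1, and it does not depend on the block. The step sets $h_p=w_ph$ for every parent, hence also $h_r=w_rh$. After the step, these terms therefore add up to $S_{\hat c_r}(h)$.

For positive covering numbers, $h_s(x_r)=c_s\ln b_s^\lambda(x_r)+S_{c_s}(h_s)$. Summing over $s$ and applying $S_{\hat c_r}$ gives

$$S_{\hat c_r}(h)=\sum_sS_{c_s}(h_s)-\delta_r(b^\lambda),$$

which is the stated decrease. This calculation also proves $S_{\hat c_r}(\sum_sh_s)\le\sum_sS_{c_s}(h_s)$ for arbitrary functions $h_s$, which is Hölder's inequality. By continuity it holds for all $c_s\ge0$, so no value of the block does better than the step. □

Next we express the duality gap through the beliefs. For positive covering numbers define

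$$K(\beta,b)=\sum_rc_r\sum_{x_r}\beta_r(x_r)\ln\frac{\beta_r(x_r)}{b_r(x_r)},$$

omitting the terms with $\beta_r(x_r)=0$. For fixed $\beta\in\Delta$ this is a continuous function of $b\in\Delta$, with $+\infty$ allowed as a value. By the strict concavity of the logarithm, it is non-negative and vanishes only at $b=\beta$.

**Theorem 2.** *Let the covering numbers be positive and let $\beta\in\Delta$. If $\beta$ is consistent at $r$, then $D(\lambda)-K(\beta,b^\lambda)$ does not depend on the block of $r$. If $\beta\in L(G)$, then*

$$D(\lambda)=F(\beta)+K(\beta,b^\lambda).\tag{1}$$

**Proof:** Substitute $c_r\ln b^\lambda_r=\hat\phi_r-S_{c_r}(\hat\phi_r)$ into $K$ and collect the two occurrences of each message:

$$D(\lambda)-K(\beta,b^\lambda)=F(\beta)+\sum_r\sum_{p\in P(r)}\sum_{x_r}\lambda_{r\to p}(x_r)\big(\beta_p(x_r)-\beta_r(x_r)\big).$$

The term of $r$ vanishes when $\beta$ is consistent at $r$. □

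Seen from a fixed $\beta$, there are two kinds of steps. A step at a region where $\beta$ is consistent cannot increase the divergence from $\beta$. A step at any other region, taken near $\beta$, lowers $D$ by a definite amount. Truncating the divergence lets one function account for both kinds.

**Theorem 3.** *Start from any messages and apply the steps of Fig. 1 in any order that visits every region infinitely often. Let $\lambda^k$ be the messages after $k$ steps. If all $c_r\ge0$, then $D(\lambda^k)$ converges. If all $c_r>0$, then*

$$\lim_kD(\lambda^k)=\inf_\lambda D(\lambda)=\max_{b\in L(G)}F(b),$$

*the beliefs $b^k=b^{\lambda^k}$ converge to the unique primal optimum, and every limit point of $(\lambda^k)$ minimizes $D$.*

**Proof:** By Theorem 1 the values $D_k=D(\lambda^k)$ do not increase. For any fixed $x$ of positive weight, $D(\lambda)\ge\sum_r\hat\phi_r(x_r)=\sum_r\phi_r(x_r)$. Hence $D_k$ has a finite limit $D_\infty$.

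Now let all $c_r>0$. Choose a limit point $\beta\in\Delta$ of $(b^k)$ and put $K_k=K(\beta,b^k)$. If $\beta$ is not consistent at $r$, then the continuous function $K(\beta,\cdot)+\delta_r$ has no zero on the compact set $\Delta$: its first term vanishes only at $\beta$, where the second is positive. So there is a real $\eta>0$ such that

$$K(\beta,b)+\delta_r(b)\ge\eta\quad\text{for all }b\in\Delta\text{ and all }r\text{ at which }\beta\text{ is not consistent}.\tag{2}$$

We claim that

$$V_k=D_k+\min\{K_k,\eta\}$$

never increases. Suppose the next step is at $r$. If $\beta$ is consistent at $r$, then $K_k$ and $D_k$ drop by the same non-negative amount, by Theorem 2. Otherwise Theorem 1 and (2) give

$$V_{k+1}\le D_k-\delta_r(b^k)+\eta\le D_k+\min\{K_k,\eta\}=V_k.$$

Since $V_k\ge D_\infty$, the sequence $V_k$ converges, and so does $V_k-D_k=\min\{K_k,\eta\}$. Along a subsequence with $b^k\to\beta$ this quantity tends to zero, so $K_k\to0$. Every limit point $b$ of the beliefs then has $K(\beta,b)=0$. Thus $b^k\to\beta$.

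Passing to the limit along the steps at $r$ gives $\delta_r(\beta)=\lim(D_k-D_{k+1})=0$. Hence $\beta\in L(G)$, and (1) yields $F(\beta)=D_\infty$. By (1), no primal value exceeds any dual value, so $\beta$ and $D_\infty$ are both optimal. Any primal optimum $\beta'$ has $K(\beta',b^k)=D_k-D_\infty\to0$, so $\beta'=\beta$. Finally, $D$ is continuous, so it equals $D_\infty$ at every limit point of the messages. □

For the cyclic order this is Theorem 3 of [6]. As there, convergence for non-negative covering numbers refers to the dual values. The proof does not assume that the dual optimum is attained or that the optimal beliefs are positive.

## 4 Tightening High-Order Upper Bounds

To improve the covering numbers, [6] finds a direction of descent by solving an entropy-smoothed linear program over fractional coverings. We now show that the same proof handles this second algorithm.

Let $R_i$ be the set of regions that contain $i$. Assume that a fractional covering exists, and that $|R_i|\ge2$ for every $i$, so that the update in Fig. 2 is defined. The variables are distributions $q_i$ on $R_i$. We call $q$ *consistent at $r$* if $q_i(r)$ is the same for all $i\in r$. The points that are consistent everywhere are exactly the fractional coverings. Given $\epsilon>0$ and real numbers $\theta_i(r)$, put

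$$\tilde F(q)=\sum_i\sum_{r\in R_i}q_i(r)\theta_i(r)+\epsilon\sum_iH(q_i),\qquad \tilde D(\lambda)=\sum_iS_\epsilon(\theta_i+\lambda_i).$$

The primal program maximizes $\tilde F$ over fractional coverings. The dual program minimizes $\tilde D$ over the space $\Lambda$ of messages with $\sum_{i\in r}\lambda_i(r)=0$ for every $r$. The messages define $q_i^\lambda\propto\exp((\theta_i+\lambda_i)/\epsilon)$.

The direction of descent corresponds to $\theta_i(r)=-H(b_r^*)/|r|$, where $b^*$ is the optimum from Section 3. This corrects the signs in Theorem 6 of [6], where the convex function $\tilde D$ is maximized. Since $\theta$ is arbitrary, the iteration as printed there is covered as well.

> **The tightening step at a region $r$:** For every $i\in r$ set
> $$\lambda_i(r)=\epsilon\ln\sum_{s\in R_i\setminus\{r\}}e^{(\theta_i(s)+\lambda_i(s))/\epsilon}-\theta_i(r)+a,$$
> where the constant $a$ is chosen so that $\sum_{i\in r}\lambda_i(r)=0$.

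Figure 2: *The tightening update of [6]. Once every region has been visited the messages lie in $\Lambda$, so we may assume that they start there.*

**Theorem 4.** *If every region is visited infinitely often, then $\tilde D(\lambda^k)$ converges to the common optimal value of the two programs, and $q^{\lambda^k}$ converges to the unique primal optimum. If the order is cyclic and the messages are bounded, then they converge to a dual optimum.*

**Proof:** Fix $r$. For $i\in r$ let $h_i(1)=\theta_i(r)+\lambda_i(r)$, and let $h_i(0)$ be the soft-max $S_\epsilon$ of the other entries of $\theta_i+\lambda_i$. The terms of $\tilde D$ that involve the block $(\lambda_i(r))_{i\in r}$ add up to $\sum_{i\in r}S_\epsilon(h_i)$. On $\Lambda$, the sum $h=\sum_{i\in r}h_i$ does not depend on the block. The step makes $h_i(1)-h_i(0)$ independent of $i$, so the new $h_i$ equal $h/|r|$ up to constants that sum to zero. The calculation of Theorem 1 now shows that the step is a block minimization and lowers $\tilde D$ by $\delta_r(q^\lambda)$, where

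$$\delta_r(q)=-\epsilon|r|\ln\Big(\prod_{i\in r}q_i(r)^{1/|r|}+\prod_{i\in r}\big(1-q_i(r)\big)^{1/|r|}\Big).$$

This function is continuous, non-negative, and zero exactly when $q$ is consistent at $r$.

Define $K$ as before, with weight $\epsilon$ for each $i$. The substitution of Theorem 2 gives

$$\tilde D(\lambda)-K(\beta,q^\lambda)=\tilde F(\beta)+\sum_r\sum_{i\in r}\lambda_i(r)\beta_i(r).$$

On $\Lambda$, the term of $r$ vanishes when $\beta$ is consistent at $r$. Taking $\beta$ to be a fractional covering shows that $\tilde D$ is bounded below. These are all the facts used in the proof of Theorem 3, so the first assertion follows.

For the second assertion we use the standard error-bound argument (cf. [13]), working inside $\Lambda$. Let $W$ be the subspace on which every $\lambda_i$ is constant. Along $W$ the function $\tilde D$ is affine and bounded below, hence constant. Its second derivative in a direction $v$ is $\epsilon^{-1}\sum_i\operatorname{Var}_{q_i^\lambda}(v_i)$, which vanishes only for $v\in W$. Since $|R_i|\ge2$, no non-zero vector of $W$ is supported on a single block. Take a closed ball $B$ about the origin that contains the iterates. On $B$ the Hessian is bounded, and it is uniformly positive definite on $W^\perp$ and on each block.

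Let $e_t$ be the excess of $\tilde D$ over its optimum at the start of sweep $t$, and let $g_t$ be the norm of its gradient there. Let $\ell_t$ be the total length of the steps in that sweep. For positive constants $A_1,A_2,A_3$ independent of $t$,

$$e_t\le A_1g_t^2,\qquad g_t\le A_2\ell_t,\qquad \ell_t^2\le A_3(e_t-e_{t+1}).$$

The first inequality is strong convexity on $B\cap W^\perp$, which contains the projections of the iterate and of an optimal limit point. The second holds because the gradient is Lipschitz and each of its blocks vanishes at some point of the sweep. The third holds because each step exactly minimizes a strongly convex function of its block. Together they show that $e_t$ decays geometrically and that $\sum_t\ell_t<\infty$. The messages therefore converge, and their limit is optimal by continuity. □

## 5 Related Work

Both algorithms and their guarantees are due to Hazan, Peng and Shashua [6], and the first algorithm extends norm-product belief propagation [8]. Our Theorems 3 and 4 correspond to their Theorems 3 and 7. Their proofs are deferred to supplementary material that we have not seen, and their text points to Bregman divergences. The later work [7] obtains the analogous guarantee by invoking the dual ascent theorem of Tseng and Bertsekas [16].

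The closest self-contained argument is Csiszár's proof for cyclic information projections [3, Theorem 3.2], reviewed in [9, Section 3.4]. We owe to it, and to Bregman [2], the idea of measuring the divergence from a limit point. That proof is already short, and the saving lies in its central part. It applies the Pythagorean identity for projections to sum the divergences between consecutive iterates, converts these to distances, and uses the cyclic order to place a limit point in every constraint set. Here the two-case check that $V_k$ does not increase replaces these stages. We never compare consecutive beliefs, nor use the fact that a step makes the beliefs consistent. The textbook argument for block descent through compact level sets does not cover the theorem, since with zero potentials the dual optimum need not be attained.

The two identities in Section 3 are known. Meshi, Jaakkola and Globerson [15] use the decrease formula with equal weights to obtain convergence rates, and Liu and Ihler [12] use Hölder's inequality to bound partition functions. Equation (1) is the usual expression of a duality gap as a Bregman divergence, and is a dual counterpart of the Pythagorean identity (see [11, Lemma 2.9]).

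Convergence under unrestricted orders is also known, for paracontractions [4], Bregman projections [1] and dual ascent [10]. Separating the steps that fix a limit point from those that do not is a classical device in that literature. It is usually carried out by following the sequence to the first step of the second kind and extracting further subsequences. Our contribution is the monotone function $D+\min\{K,\eta\}$, which reduces this device to a one-step inequality. We have not found it in earlier work.

## 6 Conclusions and Discussion

We proved the convergence theorem of [6] from two identities and one monotone sequence. The proof uses little about the update. It suffices that a step changes a single block and lowers the dual by at least a continuous non-negative function of the beliefs, which vanishes only where the constraints of that block hold. For this reason the same argument covers both the computation of the bound and its tightening.

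The constant $\eta$ comes from compactness, so Theorem 3 gives no rate. When some covering numbers are zero, it asserts only the convergence of the dual values, as does the original theorem. Convergence of the messages themselves is known for max-sum diffusion [17], and we do not address it for mixed zero and positive covering numbers.
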